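# A Short Proof of Regret Separation for Decision Policies Under Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A proposed decision policy often has to be compared with the status quo using data in which some outcomes are missing. Guerdan, Coston, Holstein and Wu (2024) show that bounding the performance difference directly gives a shorter interval than bounding each policy separately. Their *regret separation theorem* quantifies the gain, and its proof works through closed forms for both intervals, measure by measure and case by case. In this work, we derive the theorem from one elementary inequality, without computing either interval. The key is that both policies' performance moves in the same direction with the outcomes of the people neither policy selects. We recover all the original constants. The utility clause needs a qualification, because the original paper uses two different baselines for it. We prove the clause for the baseline computed in that paper's appendix. For the baseline defined in its main text, we show that the clause is false in general and give the exact gain.

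## 1. Introduction

Before an organization replaces a decision process with a predictive model, it needs evidence that the model would do better. Historical data supply only part of this evidence, because outcomes are recorded only for the cases that the existing process selected (Lakkaraju et al., 2017).

**Example 1.1 (Physician vs model testing decisions).** A hospital compares its physicians' testing decisions with a model's recommendations. Consider the patients whom neither would test. If more of them are healthy, both policies have a higher negative predictive value. Separate bounds compare the model in a world where many of these patients are healthy with the physicians in a world where few are. A direct bound evaluates both policies in the same world.

Guerdan et al. (2024, Theorem 4.3) quantify how much the direct bound saves. Their proof first derives the interval endpoints in three lemmas and three propositions. It then subtracts the upper endpoints, with two cases for each of three measures, and doubles the result by an appeal to symmetry.

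We show that the endpoints are not needed. Start from any feasible world. Change the outcomes of the jointly rejected cases in one direction when evaluating the first policy, and in the other direction when evaluating the second. The two changes together span the whole range of uncertainty for those cases, wherever we started. The gain at each endpoint is therefore at least that range times a common lower bound on the two policies' slopes.

Our contributions are as follows:

- We prove regret separation by this argument, with no optimizers to locate and no sign cases (§4). The proof also avoids the symmetry step, which can fail (Remark B.1).
- We distinguish the two utility baselines in the original paper, and give a counterexample and an exact formula for the one under which the printed bound fails (§5).

The full proof of the theorem is in Appendix A. Its only outside ingredient is the mean value theorem.

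## 2. Related Work

The closest work is Guerdan et al. (2024). The setting, the $v$-statistics, the theorem and the insight that the gain comes from jointly rejected cases are all theirs. Their baseline builds on the single-policy bounds of Rambachan et al. (2022). Theirs is the only earlier proof of the theorem that we know, and we use none of its intermediate results.

Other work also bounds policy differences directly. Byambadalai (2022) derives sharp bounds on welfare gains that involve only the people whose treatment changes. Ben-Michael et al. (2024) bound differences in classification risk between human and algorithmic decisions. More recently, Fernández-Barrios et al. (2026) compare joint and separate bounds for F1 scores, and Wei et al. (2026) do so for the costs of rejection policies. In contrast, our aim is a short derivation of a guaranteed gap between the two kinds of bound.

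Finally, our argument draws on interval analysis. Overestimating a range by letting two occurrences of a variable move independently is the classical *dependency problem* (Moore, 1966). Moving a monotone variable to an endpoint is a standard device in that field (see, e.g., Araya et al., 2010). For two increasing functions of one variable whose difference is monotone, the range of the difference is the *inner difference* of their ranges (Markov, 1979). Our lemma is an elementary quantitative variant of these ideas. What we add is the observation that it suffices for regret separation.

## 3. Preliminaries

Let $D\in\{0,1\}$ be the action of the status quo policy $\pi_0$, and let $T\in\{0,1\}$ be the action of a known proposed policy $\pi$. The potential outcome $Y(1)\in\{0,1\}$ is observed only when $D=1$.

### 3.1 Problem Formulation

For a policy with action $A$, we consider three kinds of performance measure.

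- **Class performance:** $m_y=p(A=1\mid Y(1)=y)$, the true ($y=1$) or false ($y=0$) positive rate.
- **Predictive value:** $m_a=p(Y(1)=a\mid A=a)$, the positive ($a=1$) or negative ($a=0$) predictive value.
- **Utility:** $m_u=\sum_{a,y}u_{ay}\,p(A=a,Y(1)=y)$, where $u_{ay}\ge0$.

The *regret* is $m(\pi)-m(\pi_0)$. We write $\psi_a(\pi)=p(T=a)$ and $\psi_a(\pi_0)=p(D=a)$.

### 3.2 Partial Identification of Policy Performance

Let $v_y(t,d)=p(T=t,D=d,Y(1)=y)$ and $\rho_{td}=p(T=t,D=d)$. The data determine every $\rho_{td}$ and every $v_y(t,1)$. We abbreviate the four unknown terms as
$$
w_y=v_y(1,0),\qquad z_y=v_y(0,0).
$$

For each $t$ we are given an interval $[\underline v_1(t,0),\overline v_1(t,0)]\subseteq[0,\rho_{t0}]$. It induces the bounds $\underline v_0(t,0)=\rho_{t0}-\overline v_1(t,0)$ and $\overline v_0(t,0)=\rho_{t0}-\underline v_1(t,0)$. Define the box of termwise bounds and the uncertainty set by
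$$
\mathcal B=\prod_{y,t}[\underline v_y(t,0),\overline v_y(t,0)],\qquad
\mathcal V=\{(w,z)\in\mathcal B:\ w_0+w_1=\rho_{10},\ z_0+z_1=\rho_{00}\}.
$$
This covers both the worst-case set $\mathcal V(p)$ and every constrained set $\mathcal V(p;\tau)$ of Guerdan et al.

For either label $y$, the coordinates $(w_y,z_y)$ identify $\mathcal V$ with a rectangle. Its side in the $z_y$ direction has length
$$
\alpha=\overline v_0(0,0)-\underline v_0(0,0)=\overline v_1(0,0)-\underline v_1(0,0).
$$

Let $f$ and $g$ denote the performance of $\pi$ and $\pi_0$ as functions of the unknowns. Put $\gamma_y=w_y+z_y+v_y(0,1)+v_y(1,1)$, and let $\overline\gamma_y$ be its value when $w_y$ and $z_y$ are at their upper bounds. The definitions in §3.1 become:

| Measure | $f$ | $g$ |
|---|---|---|
| $m_y$ | $(w_y+v_y(1,1))/\gamma_y$ | $(v_y(0,1)+v_y(1,1))/\gamma_y$ |
| $m_{a=0}$ | $(z_0+v_0(0,1))/\psi_0(\pi)$ | $(z_0+w_0)/\psi_0(\pi_0)$ |
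| $m_{a=1}$ | $(w_1+v_1(1,1))/\psi_1(\pi)$ | $(v_1(0,1)+v_1(1,1))/\psi_1(\pi_0)$ |
| $m_u$ | $\sum_y[u_{0y}(z_y+v_y(0,1))+u_{1y}(w_y+v_y(1,1))]$ | $\sum_y[u_{0y}(z_y+w_y)+u_{1y}(v_y(0,1)+v_y(1,1))]$ |

We take the denominators of the measure under study to be positive, so that it is defined. Remark A.1 covers the case where $\gamma_y$ vanishes at a corner of $\mathcal V$.

## 4. Regret Separation via Shared Slopes

We now define the two intervals and compare their lengths. Write $\operatorname{osc}_S h=\sup_S h-\inf_S h$.

**Definition 4.1 (Regret intervals; Guerdan et al., 2024).** Over a set $S$, the *baseline interval* is $[\inf_S f-\sup_S g,\ \sup_S f-\inf_S g]$. The *$\delta$-regret interval* is $[\inf_S(f-g),\ \sup_S(f-g)]$. Their lengths are
$$
I(m,S)=\operatorname{osc}_S f+\operatorname{osc}_S g,\qquad I_\delta(m,S)=\operatorname{osc}_S(f-g).
$$
The gain is $\Delta(m,S)=I(m,S)-I_\delta(m,S)$.

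Each of $m_y$ and $m_a$ involves the unknowns of only one label, so its intervals over $\mathcal V$ and $\mathcal B$ coincide. For utility the choice matters. Guerdan et al. define the baseline over $\mathcal V$. However, their formula for it (their Proposition A.5), on which their proof relies, sets all unknowns to their upper bounds or all to their lower bounds. Since $u_{ay}\ge0$, this is the baseline over $\mathcal B$. We make that choice explicit in clause (iv), and treat the other reading in §5.

**Theorem 4.2 (Regret separation; Guerdan et al., 2024).** *For every uncertainty set $\mathcal V$ as in §3.2,*
$$
\begin{aligned}
&\text{(i)} && \Delta(m_y,\mathcal V)\ \ge\ \frac{2\alpha\,v_y(1,1)}{\overline\gamma_y^{\,2}}\qquad (y=0,1),\\
&\text{(ii)} && \Delta(m_{a=0},\mathcal V)\ \ge\ \frac{2\alpha}{\max\{\psi_0(\pi),\psi_0(\pi_0)\}},\\
&\text{(iii)} && \Delta(m_{a=1},\mathcal V)\ =\ 0,\\
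&\text{(iv)} && I(m_u,\mathcal B)-I_\delta(m_u,\mathcal V)\ \ge\ 2\alpha\,(u_{00}+u_{01}).
\end{aligned}
$$

Observe that each lower bound is $2\alpha$ times a slope in the jointly rejected terms $z$. The following lemma explains this common form.

**Lemma 4.3 (Shared slope).** *Let $S=\mathcal W\times[\underline z,\overline z]$, where $\mathcal W$ is any nonempty set and $[\underline z,\overline z]$ is a box in $\mathbb R^k$. Let $f,g:S\to\mathbb R$ be bounded and differentiable in $z$. Suppose $c\in\mathbb R^k$ satisfies $\nabla_z f\ge c$ and $\nabla_z g\ge c$ coordinatewise on $S$. Then*
$$
\operatorname{osc}_S f+\operatorname{osc}_S g-\operatorname{osc}_S(f-g)\ \ge\ 2\,c\cdot(\overline z-\underline z).
$$

The lemma assumes nothing about the dependence on $w$, or about the direction in which $f-g$ moves. These are the two questions that produce the cases in the original proof.

## 5. Utility Under the Constrained Baseline

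We next consider the utility baseline over $\mathcal V$. There, raising $z_1$ lowers $z_0$ by the same amount, so the shared slope is a difference of utilities.

**Proposition 5.1 (Exact utility gain).** *Let $s_a=u_{a1}-u_{a0}$ and $\beta=\overline v_1(1,0)-\underline v_1(1,0)$. Then*
$$
\Delta(m_u,\mathcal V)=2\alpha|s_0|+\beta\big(|s_0|+|s_1|-|s_1-s_0|\big)\ \ge\ 2\alpha\,|u_{00}-u_{01}|,
$$
*with equality whenever $s_0s_1\le0$.*

The printed bound $2\alpha(u_{00}+u_{01})$ therefore also holds for this baseline when $u_{00}u_{01}=0$. This includes accuracy and weighted misclassification cost. It does not hold in general.

**Example 5.2 (Shifted accuracy).** Let the covariate $X$, the decision $D$ and the outcome $Y(1)$ be independent fair bits, and let $T=X$. Use the worst-case bounds $v_y(t,0)\in[0,1/4]$, so that $\alpha=\beta=1/4$. Take $u_{00}=u_{11}=2$ and $u_{01}=u_{10}=1$. Then $s_0=-1$ and $s_1=1$, so
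$$
\Delta(m_u,\mathcal V)=\tfrac12<\tfrac32=2\alpha(u_{00}+u_{01}).
$$
Hence $\mathcal B$ cannot be replaced by $\mathcal V$ in Theorem 4.2(iv).

## 6. Conclusion

Regret separation follows from one property of the performance measures: both policies respond in the same direction to the outcomes of jointly rejected cases. For any other measure with this property, Lemma 4.3 turns a bound on two derivatives into a separation guarantee, even when the regret endpoints have no closed form.

## Impact Statement

This work concerns how much narrower the $\delta$-regret interval is than the baseline. Our correction does not affect the validity of the $\delta$-regret interval itself. Evaluations that report a gain for utility should say which baseline they use.

## Appendix A. Regret Separation Proofs

### A.1 Proof of Lemma 4.3

For every $(w,z)\in S$, the mean value theorem gives
$$
\begin{aligned}
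\sup f&\ \ge\ f(w,\overline z)\ \ge\ f(w,z)+c\cdot(\overline z-z),\\
\inf g&\ \le\ g(w,\underline z)\ \le\ g(w,z)-c\cdot(z-\underline z).
\end{aligned}
$$
Subtracting and taking the supremum over $(w,z)$ yields
$$
\sup f-\inf g\ \ge\ \sup(f-g)+c\cdot(\overline z-\underline z).
$$
The same inequality holds with $f$ and $g$ exchanged, since they satisfy the same hypotheses. Adding the two proves the lemma, because $\sup(f-g)+\sup(g-f)=\operatorname{osc}(f-g)$. ∎

### A.2 Proof of Theorem 4.2

We read the slopes from the table in §3.2.

**(i)** Use the coordinates $(w_y,z_y)$ on $\mathcal V$. Both $f$ and $g$ have the form $N/\gamma_y$, where $N\ge v_y(1,1)$ does not depend on $z_y$. Thus $-f$ and $-g$ have $z_y$-slopes of the form $N/\gamma_y^2\ge v_y(1,1)/\overline\gamma_y^{\,2}$. Apply the lemma to $-f$ and $-g$, noting that negation preserves oscillations.

**(ii)** Use the coordinates $(w_0,z_0)$ on $\mathcal V$. The $z_0$-slopes of $f$ and $g$ are $1/\psi_0(\pi)$ and $1/\psi_0(\pi_0)$. Apply the lemma with $c$ equal to the smaller one.

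**(iii)** Here $g$ is constant, so both intervals have length $\operatorname{osc}_{\mathcal V}f$.

**(iv)** On $\mathcal B$, we have $\nabla_z f=\nabla_z g=(u_{00},u_{01})$ and $\overline z-\underline z=(\alpha,\alpha)$. The lemma gives $I(m_u,\mathcal B)-I_\delta(m_u,\mathcal B)\ge2\alpha(u_{00}+u_{01})$. Finally, $I_\delta(m_u,\mathcal V)\le I_\delta(m_u,\mathcal B)$ because $\mathcal V\subseteq\mathcal B$. ∎

**Remark A.1 (Vanishing denominator).** Suppose $\overline\gamma_y>0$ but $\gamma_y=0$ at a corner of $\mathcal V$. We omit that corner, since $m_y$ is undefined there. In this case $v_y(1,1)=0$, so (i) says only that $\operatorname{osc}(f-g)\le\operatorname{osc}f+\operatorname{osc}g$. This holds on any set.

## Appendix B. Further Results

Nothing in this appendix is needed for Theorem 4.2.

### B.1 Proof of Proposition 5.1

Substitute $z_0=\rho_{00}-z_1$ and $w_0=\rho_{10}-w_1$ into the table. Up to additive constants,
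$$
f=s_0z_1+s_1w_1,\qquad g=s_0z_1+s_0w_1,\qquad f-g=(s_1-s_0)w_1.
$$
The variables $z_1$ and $w_1$ range independently over intervals of lengths $\alpha$ and $\beta$. The three oscillations are therefore
$$
\alpha|s_0|+\beta|s_1|,\qquad (\alpha+\beta)|s_0|,\qquad \beta|s_1-s_0|,
$$
which gives the formula. The lower bound follows from $|s_1-s_0|\le|s_0|+|s_1|$, which is an equality when $s_0s_1\le0$. ∎

### B.2 Asymmetry of the endpoint gains

**Remark B.1.** The original proof doubles the gain at the upper endpoint on the grounds that the two endpoint gains are equal. They can differ. Take the true positive rate in the setting of Example 5.2, and set $w=8w_1$ and $z=8z_1$, so that $w,z\in[0,2]$. Then
$$
f=\frac{1+w}{2+w+z},\qquad g=\frac{2}{2+w+z},\qquad f-g=\frac{w-1}{2+w+z}
$$
have ranges $[\frac14,\frac34]$, $[\frac13,1]$ and $[-\frac12,\frac14]$. The baseline interval is $[-\frac34,\frac5{12}]$, so the gain is $\frac14$ at the lower endpoint and $\frac16$ at the upper. The argument in A.1 bounds each gain separately and does not need them to agree.
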